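# A short proof of the equivalence of prediction and regression risks for plug-in predictors

Claude

*Autonomous unpublished manuscript*

**Titre :** Une preuve courte de l'équivalence des risques de prédiction et de régression pour les prédicteurs plug-in

**Abstract:** Bosq and Onzon proved that the quadratic error of prediction (QEP) of a plug-in predictor is asymptotically equivalent to the quadratic error of estimation of the regression function (QER). We obtain both versions of their theorem from one elementary inequality between the square roots of the two risks, valid at every sample size. The comparison uses no truncation, no derivative and no knowledge of the limit of any risk. An example shows that the nondegeneracy condition implicit in the original theorem cannot be removed. Their limit theorem in distribution is also recovered, and the Ornstein-Uhlenbeck process serves as an illustration.

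**Résumé :** Nous déduisons les deux versions du théorème d'équivalence des risques de Bosq et Onzon d'une seule inégalité élémentaire, valable pour toute taille d'échantillon. La comparaison n'utilise ni troncature, ni dérivée, ni calcul préalable de limite. Nous montrons qu'une condition implicite de non-dégénérescence ne peut être supprimée, et nous retrouvons leur théorème de convergence en loi.

**Keywords:** prediction, regression, plug-in predictor, mixing, asymptotic efficiency

**Mots-clés :** prédiction, régression, prédicteur plug-in, mélange, efficacité asymptotique

**AMS 2000 subject classifications:** 62M20, 62F12, 62J02

## 1. Introduction

Suppose that a process with distribution $\mathrm P_\theta$ is observed up to time $T$, and that we wish to predict a quantity $r_T(X_T,\theta)$, typically the conditional mean of a future value. An estimator $\widehat\theta_T$ of the unknown parameter provides the plug-in predictor $r_T(X_T,\widehat\theta_T)$. Its quadratic error of prediction (QEP) is

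$$R_T=\mathrm E_\theta\big(r_T(X_T,\widehat\theta_T)-r_T(X_T,\theta)\big)^2 .$$

This risk is awkward to evaluate because $\widehat\theta_T$ and $X_T$ come from the same path. The difficulty is absent from the quadratic error of estimation of the regression function (QER),

$$\rho_T=\int \mathrm E_\theta\big(r_T(x,\widehat\theta_T)-r_T(x,\theta)\big)^2\,d\mathrm P_{\theta,X_T}(x),$$

to which the lower bounds of point estimation apply. The main theorem of Bosq and Onzon (see [2], Propositions 3.1 and 3.2) gives two sets of conditions under which $R_T\sim\rho_T$. It is what carries asymptotic efficiency over from estimators to predictors.

Their proof introduces the risks $R_T^S$ and $\rho_T^S$ obtained by stopping the estimator at a time $S<T$, and establishes

$$R_T\sim R_T^S\sim\rho_T^S\sim\rho_T$$

with a different argument for each link. The middle link comes from mixing. The last one comes from computing the limits of $T\rho_T$ and $T\rho_T^S$ by a three-term expansion. The first one uses the limit so obtained. When the Lipschitz coefficient of $r_T$ is unbounded, it also uses a truncation, two successive Hölder inequalities, a tail bound and an iterated limit. The multivariate versions of Onzon (see [5], section 3) start from the same auxiliary risks.

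Our observation is that the first and last links are the same estimate. The QER is the QEP with $X_T$ replaced by an independent copy. The cost of stopping the estimator can be bounded in terms of marginal moments, and these are unaffected by the replacement. The triangle inequality then bounds $|\sqrt{R_T}-\sqrt{\rho_T}|$ directly, and a single Hölder inequality takes the place of the truncation argument. Smoothness of $r_T$ drops out of the comparison and serves only to find the size of $\rho_T$.

Several ingredients are borrowed. The stopped estimator and the Hölder bound on the mixing term come from [2]. Prediction of an independent copy is a classical device in time series (see for instance [1], and [3] for its relation to prediction of the observed series). Mohri and Rostamizadeh (see [4], section 3.1 of the arXiv version) compare the risks at a dependent and at an independent test point through a stability term plus a mixing term, for bounded losses and uniformly stable algorithms. Lemma 3.1 below is a mean square counterpart of their bound. No result of these papers is used in our proofs.

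Section 2 sets the notation and computes the limit of the QER. Section 3 proves the equivalence theorem, whose complete proof consists of Proposition 2.1, Lemma 3.1 and Proposition 3.1. Section 4 treats the companion result on the limit in distribution.

## 2. Limit of the QER

### 2.1. Model

The process $(X_t,t\geqslant0)$ has discrete or continuous time and state space $(E,\mathscr B)$. It need not be Markov. We write $X_{(T)}=(X_t,0\leqslant t\leqslant T)$. The parameter set $\Theta$ is an interval of $\mathbb R$ (see Remark 3.2 for open sets), the functions $r_T:E\times\Theta\to\mathbb R$ are measurable, and $\widehat\theta_T=\bar\theta_T(X_{(T)})$ takes its values in $\Theta$. We fix $\theta\in\Theta$, and all limits are taken as $T\to\infty$.

Enlarge the probability space so that it carries an independent copy $(X'_t)$ of the process. Let $\|\cdot\|$ be the $\mathrm L^2$ norm on this space, and put

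$$e_T(x,u)=r_T(x,u)-r_T(x,\theta).$$

By Tonelli's theorem,

$$\sqrt{R_T}=\|e_T(X_T,\widehat\theta_T)\|,\qquad \sqrt{\rho_T}=\|e_T(X'_T,\widehat\theta_T)\|. \tag{1}$$

### 2.2. Computation of the limit

The next conditions are contained in Assumption 2.3 of [2].

**Assumption 2.1.**

1. *Each function $r_T(x,\cdot)$ is differentiable, and $\|\partial_\theta r_T(X_T,\theta)\|^2\to U(\theta)<\infty$.*
2. *For some $\gamma\in(0,1]$ and some functions $c_T$ with $\sup_T\|c_T(X_T)\|<\infty$,*
$$|\partial_\theta r_T(x,u)-\partial_\theta r_T(x,\theta)|\leqslant c_T(x)|u-\theta|^\gamma,\qquad x\in E,\ u\in\Theta.$$
3. *$T\,\mathrm E_\theta(\widehat\theta_T-\theta)^2\to V(\theta)\in(0,\infty)$ and $T\,\mathrm E_\theta|\widehat\theta_T-\theta|^{2+2\gamma}\to0$.*

**Proposition 2.1.** *Assumption 2.1 implies $T\rho_T\to U(\theta)V(\theta)$.*

*Proof.* By the mean value theorem,

$$|e_T(x,u)-(u-\theta)\,\partial_\theta r_T(x,\theta)|\leqslant c_T(x)|u-\theta|^{1+\gamma}. \tag{2}$$

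Substitute the independent variables $x=X'_T$ and $u=\widehat\theta_T$ and take norms:

$$\Big|\sqrt{\rho_T}-\|\widehat\theta_T-\theta\|\,\|\partial_\theta r_T(X_T,\theta)\|\Big|\leqslant\|c_T(X_T)\|\,\big(\mathrm E_\theta|\widehat\theta_T-\theta|^{2+2\gamma}\big)^{1/2}=o(T^{-1/2}).$$

Multiplying by $\sqrt T$ gives the claim. □

## 3. Comparison of the two risks

### 3.1. Assumptions and a lemma

Let $S=S(T)<T$ with $S\sim T$, and set

$$D_T=\widehat\theta_T-\widehat\theta_S,\qquad \Delta r(x,\xi)=e_T(x,\bar\theta_S(\xi)),\qquad \rho_T^S=\|e_T(X'_T,\widehat\theta_S)\|^2 .$$

Let $Q$ and $Q'$ be the distributions of $(X_T,X_{(S)})$ and $(X'_T,X_{(S)})$. Let $\mu=|Q-Q'|$ be the variation measure of their difference, and let $\widetilde\beta(S,T)$ be its total mass. When densities exist, these are the measure $(\Delta f)\lambda$ and the coefficient $\widetilde\beta(S,T)$ of [2].

**Assumption 3.1.** *For some $m\in(2,\infty]$,*

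$$\sup_T\|\Delta r\|_{\mathrm L^m(\mu)}<\infty\qquad\text{and}\qquad\widetilde\beta(S,T)=o\big((\rho_T^S)^{\frac m{m-2}}\big),$$

*the exponent being $1$ if $m=\infty$.*

**Assumption 3.2.** $T\,\mathrm E_\theta D_T^2\to0$.

**Assumption 3.3.** *There is a measurable $\ell:E\to\mathbb R_+$ such that, for each $T$, almost surely,*

$$|r_T(X_T,u)-r_T(X_T,v)|\leqslant\ell(X_T)|u-v|,\qquad u,v\in\Theta. \tag{3}$$

*Moreover, one of the following holds.*

- (a) *The function $\ell$ is constant.*
- (b) *$\sup_T\mathrm E_\theta\,\ell(X_T)^p<\infty$ for some $p>4$, and $T^2\,\mathrm E_\theta D_T^4=\mathscr O(1)$.*

Assumptions 3.1 and 3.2 are Assumptions 3.1 and 3.3 of [2]. Cases (a) and (b) are the remaining hypotheses of its Propositions 3.1 and 3.2 respectively, with $p=4+\nu$.

For quantities that may be infinite, $|a-b|\leqslant c$ will mean that $a\leqslant b+c$ and $b\leqslant a+c$.

**Lemma 3.1.** *Suppose (3) holds, and let $\varepsilon_T=\max\big(\|\ell(X_T)D_T\|,\|\ell(X'_T)D_T\|\big)$. Then*

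$$\big|\sqrt{R_T}-\sqrt{\rho_T}\big|\leqslant2\varepsilon_T+\|\Delta r\|_{\mathrm L^2(\mu)} .$$

*Proof.* Condition (3) also holds for the copy $X'_T$. So for both $Y=X_T$ and $Y=X'_T$, the triangle inequality gives

$$\Big|\,\|e_T(Y,\widehat\theta_T)\|-\|e_T(Y,\widehat\theta_S)\|\,\Big|\leqslant\varepsilon_T. \tag{4}$$

The two values of the first norm are $\sqrt{R_T}$ and $\sqrt{\rho_T}$, by (1). The two values of the second are $\|\Delta r\|_{\mathrm L^2(Q)}$ and $\|\Delta r\|_{\mathrm L^2(Q')}$. The latter differ by at most $\|\Delta r\|_{\mathrm L^2(\mu)}$, because $Q\leqslant Q'+\mu$, $Q'\leqslant Q+\mu$ and $\sqrt{a+b}\leqslant\sqrt a+\sqrt b$. □

### 3.2. Asymptotic equivalence

Part 2 of the next statement is the theorem of Bosq and Onzon, in both of its versions. The condition $U(\theta)>0$ is discussed in Remark 3.1.

**Proposition 3.1.** *Let Assumptions 3.1, 3.2 and 3.3 hold.*

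1. *If $\rho_T$ is finite for large $T$, then*
$$\sqrt{R_T}-\sqrt{\rho_T}=o\big(\sqrt{\rho_T}+T^{-1/2}\big). \tag{5}$$
2. *If Assumption 2.1 holds, then $TR_T$ and $T\rho_T$ both tend to $U(\theta)V(\theta)$. In particular, when $U(\theta)>0$,*
$$R_T\sim\rho_T .$$

*Proof.* We bound the two terms in Lemma 3.1.

First, $\varepsilon_T=o(T^{-1/2})$. In case (a) this is immediate from Assumption 3.2. In case (b), Hölder's inequality with weights $\frac2p,\ \frac2p,\ 1-\frac4p$ gives, for $Y=X_T$ and $Y=X'_T$ alike,

$$T\,\mathrm E_\theta\big[\ell(Y)^2D_T^2\big]\leqslant\big(\mathrm E_\theta\,\ell(X_T)^p\big)^{\frac2p}\,\big(T^2\,\mathrm E_\theta D_T^4\big)^{\frac2p}\,\big(T\,\mathrm E_\theta D_T^2\big)^{1-\frac4p}\longrightarrow0 .$$

Second, Hölder's inequality and Assumption 3.1 give

$$\|\Delta r\|_{\mathrm L^2(\mu)}\leqslant\|\Delta r\|_{\mathrm L^m(\mu)}\,\widetilde\beta(S,T)^{\frac12-\frac1m}=o\Big(\sqrt{\rho_T^S}\Big),$$

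and $\sqrt{\rho_T^S}\leqslant\sqrt{\rho_T}+\varepsilon_T$ by (4). This proves (5).

For part 2, multiply (5) by $\sqrt T$ and use Proposition 2.1. □

**Remark 3.1.** The condition $U(\theta)>0$ is not printed in [2]. It is used there when equivalence is inferred from the equality of two limits, and a nonzero limit is required explicitly in Assumption 2.2 of [5]. Without it the equivalence is false, as the following example shows.

Let $X_0,X_1,\dots$ be independent $\mathscr N(\theta,1)$ variables, let $\widehat\theta_T$ be the mean of $X_0,\dots,X_T$, and take

$$S=T-1,\qquad r_T(x,u)=u\,\mathbb 1_{x>T}.$$

This is the regression function of $X_{T+1}\mathbb 1_{X_T>T}$ on $X_T$. Assumption 2.1 holds with $c_T=0$, $\gamma=1$, $V(\theta)=1$ and $U(\theta)=0$. Assumptions 3.1, 3.2 and 3.3 (in both cases) hold because $\mu=0$, $\ell=1$ and $D_T$ has distribution $\mathscr N\big(0,\frac1{T(T+1)}\big)$.

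Put $\pi_T=\mathrm P_\theta(X_T>T)>0$. Then $\rho_T=\pi_T/(T+1)$. Since $\mathrm E_\theta[\widehat\theta_T-\theta\,|\,X_T]=(X_T-\theta)/(T+1)$, Jensen's inequality gives, for $T>\theta$,

$$R_T\geqslant\pi_T\,\frac{(T-\theta)^2}{(T+1)^2},\qquad\text{so that}\qquad\frac{R_T}{\rho_T}\longrightarrow\infty .$$

What remains true for $U(\theta)=0$ is the equality of the limits, which Proposition 3.1 includes.

**Remark 3.2.** By (3), $|\partial_\theta r_T(X_T,\theta)|\leqslant\ell(X_T)$, so the finiteness of $U(\theta)$ is automatic in Proposition 3.1. The proposition also holds for any open set $\Theta$. Indeed, choose $\eta>0$ with $[\theta-\eta,\theta+\eta]\subset\Theta$. Inequality (2) holds for $u$ in this interval. For other $u$, its left side at $x=X'_T$ is at most $2\ell(X'_T)|u-\theta|$. It therefore suffices to replace $c_T$ by $c_T+2\eta^{-\gamma}\ell$.

**Remark 3.3.** Part 1 yields $R_T\sim\rho_T$ whenever $\rho_T$ is finite and $\liminf T\rho_T>0$, even if $r_T$ is not differentiable and $T\rho_T$ has no limit. Its proof is unchanged when $\Theta$ is a separable metric space and $D_T$ is the distance between $\widehat\theta_T$ and $\widehat\theta_S$.

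**Example 3.1.** *Ornstein-Uhlenbeck process*

Consider the stationary solution of $dX_t=-\theta X_t\,dt+dW_t$, with $\Theta=(0,\infty)$. Forecasting at horizon $h$ corresponds to $r_T(x,u)=xe^{-uh}$. We may take $\ell(x)=h|x|$, $c_T(x)=h^2|x|$ and $\gamma=1$, and we have $U(\theta)=h^2e^{-2\theta h}/(2\theta)>0$.

Suppose that $\widehat\theta_T$ satisfies $\mathrm E_\theta(\widehat\theta_T-\theta)^4=\mathscr O(T^{-2})$ and has the expansion of an efficient estimator,

$$\big\|\widehat\theta_T-\theta+2\theta M_T/T\big\|=o(T^{-1/2}),\qquad M_T=\int_0^TX_t\,dW_t .$$

Take $S=T-\sqrt T$. The Itô isometry gives

$$\Big\|\frac{M_T}T\Big\|^2=\frac1{2\theta T},\qquad\Big\|\frac{M_T}T-\frac{M_S}S\Big\|^2=\frac1{2\theta}\Big(\frac1S-\frac1T\Big)=o\Big(\frac1T\Big).$$

Hence Assumptions 2.1, 3.2 and 3.3(b) hold, with $V(\theta)=2\theta$.

By the Markov property, $\widetilde\beta(S,T)$ is the $\mathrm L^1$ distance between the density of $(X_T,X_S)$ and the product of its marginals. This pair is Gaussian with correlation $e^{-\theta\sqrt T}$, so Pinsker's inequality gives

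$$\widetilde\beta(S,T)^2\leqslant-\log\big(1-e^{-2\theta\sqrt T}\big).$$

Moreover $\rho_T^S$ has exact order $1/T$, by Proposition 2.1 applied to $\widehat\theta_S$. Finally, $|\Delta r(x,\xi)|\leqslant|x|$ and $\mu\leqslant Q+Q'$ give $\int(\Delta r)^4d\mu\leqslant2\,\mathrm E_\theta X_0^4$. Thus Assumption 3.1 holds with $m=4$, and

$$R_T\sim\rho_T\sim\frac{h^2e^{-2\theta h}}T .$$

## 4. Limit in distribution of the prediction error

For completeness we prove Proposition 4.2 of [2]. The use of mixing is the same as there. Tightness handles all the remainders together and makes the domination hypothesis of that proposition unnecessary.

The regressor is now a variable $Z_T$, measurable with respect to $\sigma(X_t,\phi(T)\leqslant t\leqslant T)$, where $\phi(T)-S\to\infty$. Put $G_T=\partial_\theta r_T(Z_T,\theta)$, and define $\delta_T$ and $\delta_T^*$ by

$$\begin{aligned}
r_T(Z_T,\widehat\theta_S)-r_T(Z_T,\theta)&=(G_T+\delta_T)(\widehat\theta_S-\theta),\\
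r_T(Z_T,\widehat\theta_T)-r_T(Z_T,\widehat\theta_S)&=(G_T+\delta_T^*)D_T .
\end{aligned}\tag{6}$$

Each is set to zero when the corresponding increment of the parameter vanishes.

**Assumption 4.1.**

1. *As $s\to\infty$, $\alpha_\theta(s)\to0$. Here $\alpha_\theta(s)$ is the supremum of $|\mathrm P_\theta(A\cap B)-\mathrm P_\theta(A)\mathrm P_\theta(B)|$ over $t\geqslant0$, $A\in\sigma(X_{(t)})$ and $B\in\sigma(X_v,v\geqslant t+s)$.*
2. *$G_T\to G$ and $\sqrt T(\widehat\theta_T-\theta)\to H$ in distribution, where $G$ and $H$ are taken independent.*
3. *$\delta_T\to0$ and $\delta_T^*\to0$ in probability.*

**Proposition 4.1.** *Assumptions 3.2 and 4.1 imply*

$$\sqrt T\big(r_T(Z_T,\widehat\theta_T)-r_T(Z_T,\theta)\big)\xrightarrow{\ d\ }GH .$$

*Proof.* Let $H_T=\sqrt T(\widehat\theta_S-\theta)$. By Assumption 3.2, $\sqrt TD_T\to0$ in probability, so $H_T\to H$ in distribution. Adding the two lines of (6), the variable under study equals

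$$G_TH_T+\delta_TH_T+(G_T+\delta_T^*)\sqrt TD_T .$$

The last two terms tend to zero in probability, because $G_T$ and $H_T$ are bounded in probability as $T\to\infty$. For all real $a$ and $b$,

$$\big|\mathrm P_\theta(G_T\leqslant a,H_T\leqslant b)-\mathrm P_\theta(G_T\leqslant a)\,\mathrm P_\theta(H_T\leqslant b)\big|\leqslant\alpha_\theta(\phi(T)-S)\longrightarrow0 .$$

Hence $(G_T,H_T)\to(G,H)$ in distribution. The continuous mapping theorem and Slutsky's lemma conclude the proof. □
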